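\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Fb}{\mathcal{F}^{\mathrm{band}}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\Xb}{\bar X}
\newcommand{\Zb}{\bar Z}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Localization and a Quantized Hall Number for Bipartite Surface Codes with Coherent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pauli decoding of the surface code under coherent $Z$ rotations is expected to be governed by localization in a class D network. We study toric codes on periodic bipartite planar lattices, with known rotation angles and perfect syndrome measurements, and prove a trichotomy that holds at all angles. If a Born-averaged transmission falls below an absolute constant at one scale, the network is exponentially localized and carries an integer Hall number $\nu$. For even $\nu$, maximum-likelihood decoding fails with exponentially small probability. For odd $\nu$, the syndrome measures the logical qubits and the fidelity tends to $1/4$. In the remaining case, decoding from a band covering a quarter of the torus fails with probability bounded below, at every large size, in at least one direction. The dice-lattice code corrects uniform rotations near $\theta=0$ and again near $\theta=\pi/4$, but the two phases have $\nu=0$ and $\nu=2$, so band decoding must fail at an intermediate angle. The Lieb-lattice code is non-decodable near $\pi/4$. On the square lattice, periodic angles realize every $\nu\ge0$, whereas uniform angles allow only $\nu=0$. We do not settle whether the uniform square-lattice model is localized for all $\theta<\pi/4$.
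\end{abstract}

\maketitle

\section{Introduction}

For stochastic Pauli noise, the decoding transition of the surface code is a transition in a disordered Ising model~\cite{dennis}. Coherent rotations require a different description, because error strings with the same syndrome interfere. Rotations about the $Z$ axis give a free-fermion problem~\cite{bravyi,vennberi}, which Venn, Behrends, and B\'eri recast as a network model in symmetry class D~\cite{vbb}.

Yan, Bao, and Vijay derived a sigma model for this network~\cite{ybv}. They argue that optimal decoding has no stable metallic phase when the syndromes live on a bipartite lattice, and they conjecture that the square-lattice code is decodable at every uniform angle below $\pi/4$. Their theory admits a topological term, which their derivation leaves undetermined. Yang, Ludwig, and Jian observed that the insulating phases should carry an integer index~\cite{ylj}. They associated the decodable phase with index zero, argued that translation symmetry forces this value for uniform angles, and found a non-decodable insulator numerically for non-uniform angles. Later work examined finite-size crossovers~\cite{dai}, conditional mutual information~\cite{negari}, and the triangular lattice~\cite{ybv2}.

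The phase diagrams in these works rest on replica field theory and numerics. The rigorous threshold theorem of Tamiya and Koashi~\cite{tk} applies to many codes but needs small angles, about $0.0025\pi$ for the rotated surface code. In this work, we prove the connection between localization, topology, and decoding at arbitrary angles. The resulting phase diagram has infinitely many decodable phases, and a uniform rotation can drive a standard lattice from one of them to another.

\subsection{Overview}

We use two measures of performance. One is the usual maximum-likelihood fidelity on the torus. The other is the \emph{band fidelity}, for which the decoder must determine a logical flip from a band covering a quarter of the torus. The band fidelity bounds the performance of every short-range decoder.

Theorem~\ref{thm:main} states that each error model is of one of three kinds. It is localized with even Hall number and exponentially decodable, or localized with odd Hall number and non-decodable, or it has a band failure probability bounded below at all large sizes. Localization is an open condition that can be certified at a single finite scale, and the Hall number cannot change while it holds.

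Theorems~\ref{thm:dice} and~\ref{thm:square} apply this result. On the dice lattice, band decoding succeeds at small uniform angles, fails at some intermediate angle, and succeeds again near the maximal angle $\pi/4$. The Lieb lattice shows that bipartiteness alone does not place the threshold at $\pi/4$. On the square lattice, a mirror symmetry excludes the non-decodable insulator for both error models of Ref.~\cite{ybv}. This is a rigorous version of the symmetry argument of Ref.~\cite{ylj}.

The main tool is that, with Born weights, the scattering matrix is a martingale as more qubits are measured. Finite-size criteria for Anderson localization usually control resonances through a continuous disorder distribution~\cite{asfh}. Here the martingale takes over that role, although the disorder is discrete and correlated. A finite-size test for a different monitored surface-code problem appears in Ref.~\cite{comm}.

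Several ingredients are borrowed. The Majorana representation is that of Refs.~\cite{kitaev,bravyi,vennberi}. Our Hall number is Kitaev's flow~\cite{kitaev} of a reflection matrix, related to the scattering invariants of Refs.~\cite{fulga,vbb}. Inferring delocalization from a jump of a Hall number follows the treatment of Landau levels in Ref.~\cite{gks}.

Two limitations should be kept in mind. We do not prove the square-lattice conjecture of Ref.~\cite{ybv}. At a delocalized point, we bound the band fidelity but not the fidelity of a decoder that uses the whole torus. Some distinction of this kind is needed: the ballistic point $\theta=\pi/4$ has fidelity one on certain cylinders~\cite{ybv}.

\subsection{Organization}

Section~\ref{sec:setup} defines the problem and states the theorems. Section~\ref{sec:network} constructs the network and gives an exact formula for the band fidelity. Section~\ref{sec:loc} proves the finite-size criterion. Section~\ref{sec:hall} constructs the Hall number and relates its parity to decoding. Section~\ref{sec:examples} treats the individual lattices, and Sec.~\ref{sec:discussion} discusses open questions.

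\section{Setup}\label{sec:setup}

Let $G$ be a connected bipartite plane graph whose plaquettes are bounded by simple cycles. We call the two sublattices black and white. The colored graph is $\bbZ^2$-periodic, with finitely many edges per period. Qubits live on edges, and the stabilizers are $A_v=\prod_{e\ni v}X_e$ and $B_p=\prod_{e\in p}Z_e$. We work on the $L\times L$ torus with $L$ large.

A \emph{link} is a corner of a plaquette. It joins two consecutive edges and belongs to one vertex and one plaquette. Connectedness of a set of qubits always refers to links.

The lattice comes with a partition of its edges into \emph{cells}, which are translates of one another and are labeled by $z\in\bbZ^2$. We require each cell to be connected and linked to its four nearest neighbors. Each vertex is assigned periodically to the cell of one of its edges. Distances are measured between cell labels in the maximum norm. We fix an integer $\rho\ge1$ such that edges sharing a vertex or a plaquette are at distance at most $\rho$.

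\subsection{Coherent error model}

The error is $\prod_e e^{\ri\theta_eZ_e}$. The angles are independent, have periodic distributions, and are known to the decoder. This includes deterministic periodic angles and both models of Ref.~\cite{ybv}. Error models are given the topology of weak convergence of their finitely many angle distributions. Syndrome measurements are perfect.

\subsection{Pauli decoding}

Let $\Xb_i$ and $\Zb_i$ be the loop operators winding in direction $i$. Thus $\Xb_1$ commutes with $\Zb_1$ and anticommutes with $\Zb_2$. The maximum-likelihood fidelity is
\begin{equation}
\calF=\E_\theta\sum_s\max_\alpha\calQ_{\alpha,s},
\end{equation}
where $\calQ_{\alpha,s}$ is the probability of syndrome $s$ and homology class $\alpha$. Guessing gives $1/4$.

There is an equivalent inference problem. Prepare a uniformly random joint eigenstate of $\Xb_1,\Xb_2$, apply the error, and measure every $X_e$, with outcomes $m_e=\pm1$. The record $m$ determines the syndrome and the final values of $\Xb_i$. Because the error commutes with $Z$ operators, the law of $m$ is invariant under flips along plaquette boundaries. A flip along a non-contractible cycle has the same effect as changing the initial state. Hence $\calF$ is the optimal probability of inferring that state from $m$. More generally, to \emph{infer} a logical operator will mean to guess its eigenvalue, starting from the maximally mixed state of a uniformly random eigenspace.

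The \emph{band} consists of the cells with $1\le z_2\le T$, where $T=\lfloor L/4\rfloor$. The band fidelity $\Fb_1$ is the optimal probability of inferring $\Xb_1$ from the outcomes in the band. Equivalently, it is the maximum-likelihood success probability for this operator when all other qubits are fully dephased. Exchanging the coordinates defines $\Fb_2$.

Suppose that a decoder chooses the correction on each qubit from the syndromes within distance $L/10$. Its correction along the middle of a band is then determined by the outcomes in that band. Its fidelity is therefore at most $\min_i\Fb_i$.

\subsection{Results}

Section~\ref{sec:loc} defines an averaged transmission $g(\ell)$ through an annulus of radii $\ell$ and $4\ell$. We call an error model \emph{localized} if
\begin{equation}\label{eq:criterion}
g(\ell)<10^{-8}\quad\text{for some integer }\ell\ge\rho .
\end{equation}

\begin{theorem}\label{thm:main}
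For every lattice as above, the localized error models form an open set, on which there is a locally constant integer $\nu$ with the following properties.
\begin{enumerate}
\item[(a)] If the model is localized and $\nu$ is even, then $\calF$, $\Fb_1$, and $\Fb_2$ are at least $1-Ce^{-cL}$.
\item[(b)] If it is localized and $\nu$ is odd, then $\calF\le\frac14+Ce^{-cL}$ and $\Fb_i\le\frac12+Ce^{-cL}$. Both $\Zb_1$ and $\Zb_2$ can be inferred from the syndrome with error at most $Ce^{-cL}$.
\item[(c)] If it is not localized, then $\min_i\Fb_i\le1-c_0$ for all $L\ge L_0$.
\end{enumerate}
Here $c_0>0$ is absolute, $L_0$ depends only on the lattice and its cells, and $C,c>0$ depend in addition only on the scale $\ell$ in Eq.~\eqref{eq:criterion}.
\end{theorem}

The dice lattice has black vertices on a triangular lattice. A white vertex in each triangle is joined to its three corners. The Lieb lattice is a square lattice of black vertices with a white vertex inserted in each bond. In both cases a cell consists of the edges at one black vertex.

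\begin{theorem}\label{thm:dice}
Consider a uniform angle $\theta\in[0,\pi/4]$. For each of these two lattices, the non-localized angles form a non-empty closed set, whose extreme points satisfy $0<\theta_-\le\theta_+<\pi/4$. On $[0,\theta_-)$ one has $\nu=0$. On $(\theta_+,\pi/4]$ one has $\nu=2$ for the dice lattice and $\nu=1$ for the Lieb lattice.
\end{theorem}

On the square lattice, the vertex $(x,y)$ is black when $x+y$ is even. A cell consists of the edges pointing right and up from a rectangular block of vertices with even side lengths. One block has its lower left corner at the origin, and each vertex is assigned to its own block.

\begin{theorem}\label{thm:square}
On the square lattice the following hold.
\begin{enumerate}
\item[(a)] A localized model that is invariant under $x\mapsto-1-x$ has $\nu=0$. This covers uniform angles and identically distributed angles.
\item[(b)] Let $n\ge1$. Set $\theta_e=0$ on the edges at black vertices with $y\in n\bbZ$, and $\theta_e=\pi/4$ elsewhere. For blocks of width two and height divisible by $2n$, this model is localized with $\nu=n-1$.
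\end{enumerate}
\end{theorem}

Thus the pattern in (b), and all nearby error models, are decodable for odd $n$ and non-decodable for even $n$.

\section{Network model of decoding}\label{sec:network}

\subsection{Majorana representation}

Orient the links clockwise around black vertices and counterclockwise around white ones. At each edge, two links arrive from one adjacent plaquette and two leave into the other. Place a Majorana operator $\gamma_a$ at the head of each link $a$, and $\gb_a$ at its tail. A qubit then holds $\gamma_1,\gb_1$ at its black endpoint and $\gamma_2,\gb_2$ at its white endpoint. On the subspace where every $D_e=(\ri\gb_1\gamma_1)(\ri\gb_2\gamma_2)$ equals one, we identify
\begin{equation}\label{eq:pauli}
\begin{aligned}
X_e&=\ri\gb_1\gamma_1=\ri\gb_2\gamma_2,\\
Z_e&=\ri\gamma_1\gamma_2=-\ri\gb_1\gb_2 .
\end{aligned}
\end{equation}

Let $u_a=\ri\gb_a\gamma_a$. Appendix~\ref{app:signs} fixes periodic eigenvalues of these operators, independent of $L$. Their joint eigenstate $\ket u$ has $\prod_eD_e=1$, and, with $N$ the number of qubits,
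\begin{equation}\label{eq:psi}
\ket\psi=2^{(N-1)/2}\prod_e\frac{1+D_e}{2}\ket u
\end{equation}
is a normalized code state. It is an eigenstate of $\Xb_1\Zb_1$ and of $\Xb_2\Zb_2$.

Rotating qubit $e$ and finding $X_e=m_e$ corresponds to the projector
\begin{equation}
\Pi_e=e^{-\ri\theta_eZ_e}\prod_{k=1}^2\frac{1+m_e\ri\gb_k\gamma_k}{2}\,e^{\ri\theta_eZ_e},
\end{equation}
with $Z_e=\ri\gamma_1\gamma_2$. The conjugation rotates $(\gamma_1,\gamma_2)$ through the angle $2\theta_e$. Summing $\Pi_e$ over $m_e$ gives $(1+D_e)/2$.

\subsection{Scattering matrix}

For a proper subset $\Lambda$ of the qubits, put $\Pi(m)=\prod_{e\in\Lambda}\Pi_e$ and
\begin{equation}
\mu(m)=2^{|\Lambda|}\av{u|\Pi(m)|u}.
\end{equation}
Lemma~\ref{lem:mart} below shows that $\mu$ is a probability distribution. The symbol $\E$ averages over $\mu$ and the angles. We write $\av{\cdot}_m$ for expectations in the normalized state proportional to $\Pi(m)\ket u$.

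A \emph{leg} is a link with exactly one end in $\Lambda$. We regard it as sitting on the qubit at its other end, and denote the Majorana operator there by $\xi_a$. Define $\Gamma_{ab}=\av{\ri\xi_a\xi_b}_m$ for distinct legs, and $\Gamma_{aa}=0$.

We use three standard facts about pure Gaussian states~\cite{flo}. They obey Wick's theorem, their covariance matrices are orthogonal, and they remain pure Gaussian after measuring a bilinear of two orthonormal Majorana modes. In $\Pi(m)\ket u$, the measured qubits and the untouched links are in pure states. The legs are therefore pure, and $\Gamma$ is orthogonal.

The antilinear automorphism $\gamma\mapsto\gamma$, $\gb\mapsto-\gb$ fixes every $u_a$ and $\Pi_e$. It reverses $\ri\xi_a\xi_b$ when both legs enter $\Lambda$ or both leave it, so these entries vanish. What remains is a real orthogonal \emph{scattering matrix} $\sfS_{ab}=\Gamma_{ba}$, with $b$ incoming and $a$ outgoing. It has the following properties.

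\emph{Locality.} The pair $(\mu,\sfS)$ involves only the angles in $\Lambda$ and the links touching $\Lambda$. It is translation covariant, and independent of $L$ for regions that do not wrap around the torus. For a union of two sets with no link between them, both $\mu$ and the state of the legs factorize.

\emph{Continuity.} Both $\mu$ and $\mu\sfS$ are continuous in the angles, and $\sfS$ is bounded. Hence $\E f(\sfS)$ is continuous in the error model for every continuous $f$.

\emph{Gauge covariance.} Let $P$ be a set of plaquettes, and let $p(a)\in\{0,1\}$ indicate whether link $a$ belongs to one of them. Conjugation by $\prod_{p(a)=1}u_a$ shows that flipping $m$ on $\partial P\cap\Lambda$ preserves $\mu$ and maps
\begin{equation}\label{eq:gauge}
\sfS_{ab}\mapsto(-1)^{p(a)+p(b)}\sfS_{ab}.
\end{equation}

\emph{Strands.} If $\theta_e=0$, then $\Pi_e$ pairs each arriving link with the leaving link at the same endpoint. If $\theta_e=\pi/4$, it pairs it with the one at the other endpoint. When only these angles occur, the links form strands. The product of the $u_a$ along a strand through $\Lambda$ commutes with $\Pi(m)$. It follows that $\sfS$ is the signed permutation matrix joining the two ends of each strand.

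We say that $\Lambda'\supseteq\Lambda$ \emph{extends} $\Lambda$ if every connected component of $\Lambda^c$ contains a qubit outside $\Lambda'$. Primes denote quantities for $\Lambda'$.

\begin{lemma}\label{lem:mart}
Let $\Lambda'$ extend $\Lambda$. Then $\mu$ is the marginal of $\mu'$. If $O$ is an even polynomial in those legs of $\Lambda$ that sit outside $\Lambda'$, then, for fixed angles,
\begin{equation}
\E\big[\av{O}_{m'}\,\big|\,m\big]=\av{O}_m .
\end{equation}
\end{lemma}

\begin{proof}
Summing $\mu'(m')\av O_{m'}$ over the new outcomes gives
\begin{equation}
2^{|\Lambda|}\sum_{J\subseteq\Lambda'\setminus\Lambda}\av{u|\Pi(m)\,O\,D_J|u},
\end{equation}
where $D_J=\prod_{e\in J}D_e$. If $J$ is non-empty, some link $a$ joins it to $\Lambda^c\setminus J$. Then $u_a$ anticommutes with $D_J$ and commutes with $\Pi(m)O$, so the term vanishes. The term $J=\emptyset$ equals $\mu(m)\av O_m$. Taking $O=1$ proves the first claim, and taking also $\Lambda=\emptyset$ proves normalization.
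\end{proof}

Write $\|\cdot\|$ for the Hilbert--Schmidt norm. For a set $\calA$ of legs, define the transmission amplitude $\tau(\calA)\ge0$ by
\begin{equation}
\tau(\calA)^2=\|\Gamma_{\calA\calA^c}\|^2=|\calA|-\|\Gamma_{\calA\calA}\|^2 .
\end{equation}
If $\calA$ sits outside an extension $\Lambda'$, Lemma~\ref{lem:mart} and convexity give
\begin{equation}\label{eq:super}
\E\big[\tau'(\calA)^2\,\big|\,m\big]\le\tau(\calA)^2 .
\end{equation}
A quantity of this form was used to study purification in Ref.~\cite{fhh}.

\subsection{Formula for the band fidelity}

Suppose that $\Lambda^c$ is connected and that $O$ acts on the qubits in $\Lambda$. Then
\begin{equation}\label{eq:physical}
\av{\psi|\Pi(m)O|\psi}=2^{|\Lambda|}\av{u|\Pi(m)O|u}.
\end{equation}
To see this, expand the projectors in Eq.~\eqref{eq:psi} over $J\subseteq\Lambda^c$. As in Lemma~\ref{lem:mart}, only $J=\emptyset$ and $J=\Lambda^c$ survive. They contribute equally because $\prod_eD_e=1$.

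Now let $\Lambda$ be the band. Its legs lie along its lower and upper boundaries. Let $\sfr(m)$ be the block of $\sfS$ between lower legs. The links at a vertex form an oriented cycle, so each vertex has equally many incoming and outgoing legs. In particular, $\sfr$ is square.

Fix a cycle $\zeta$ of $G$ that winds once in direction 2 and stays within bounded distance of $z_1=0$. It represents $\Zb_2$. Let $\tilde m$ be $m$ flipped on $\zeta\cap\Lambda$.

\begin{lemma}\label{lem:formula}
Put $\Delta(m)=\mu(m)\det\sfr(m)$, with $\Delta=0$ when $\mu=0$. Then
\begin{equation}\label{eq:formula}
\Fb_1=\frac12+\frac14\,\E_\theta\sum_m|\Delta(m)-\Delta(\tilde m)| .
\end{equation}
The optimal probability of inferring $\Zb_1$ from the band is the same expression with $\Delta(m)+\Delta(\tilde m)$.
\end{lemma}

\begin{proof}
Let $V$ be the set of vertices with $-T\le z_2\le T/2$. The band edges with exactly one endpoint in $V$ support $\Xb_1$. Multiply the $u_a$ over all links that belong to $V$ and touch $\Lambda$. By Eq.~\eqref{eq:pauli}, the product is $\pm\Xb_1D_JK$. Here $J$ consists of the band edges with both endpoints in $V$, and $K$ is the fermion parity of the lower legs.

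This product has $\ket u$ as an eigenvector, and Wick's theorem gives $\av K_m=\pm\det\sfr(m)$. By Eq.~\eqref{eq:physical},
\begin{equation}\label{eq:twomoments}
\av{\psi|\Pi(m)|\psi}=\mu(m),\quad
\av{\psi|\Pi(m)\Xb_1|\psi}=\pm\Delta(m).
\end{equation}
The sign does not depend on $m$, and we absorb it into $\Delta$.

Operators in the band commute with representatives of $\Xb_1$ and $\Zb_1$ outside it. On the code space they are therefore diagonal in the basis $\Xb_1=\alpha$, $\Zb_1=\beta$. Let $\calQ_{\alpha\beta}(m)$ be the law of the outcomes in this basis state.

Choose the sign of $\Zb_1$ so that $\Xb_1\Zb_1\psi=\psi$. Since $\Xb_2\Zb_2$ anticommutes with $\Xb_1$, the two sectors $\alpha=\beta$ have equal weight in $\psi$. Equation~\eqref{eq:twomoments} gives the first line of
\begin{equation}
\begin{aligned}
\calQ_{\alpha,\alpha}(m)&=\mu(m)+\alpha\Delta(m),\\
\calQ_{\alpha,-\alpha}(m)&=\mu(\tilde m)-\alpha\Delta(\tilde m).
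\end{aligned}
\end{equation}
The second line follows by applying $\Zb_2$, which reverses $\alpha$ and exchanges $m$ with $\tilde m$. The optimal probability of inferring $\alpha$ is $\frac14\sum_m\max_\alpha\sum_\beta\calQ_{\alpha\beta}(m)$, which gives Eq.~\eqref{eq:formula}. Maximizing over $\beta$ after summing over $\alpha$ gives the other claim.
\end{proof}

\section{Finite-size criterion}\label{sec:loc}

An annulus of type $(q,R)$, with $R\ge q+\rho$, is a box of cells of radius $R$ with the concentric box of radius $q$ removed. We call the removed box its hole. Let $\tau$ be the transmission amplitude of the legs in the hole, and define
\begin{equation}
h(q,R)=\E\,\tau,\qquad g(q,R)=\E\min(1,\tau).
\end{equation}
In Eq.~\eqref{eq:criterion}, $g(\ell)$ means $g(\ell,4\ell)$. By continuity, the localized models form an open set.

\subsection{Two inequalities}

The first inequality says that measuring more qubits does not reduce the mean amplitude between two fixed sets of legs.

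\begin{lemma}\label{lem:mono}
Let $\Lambda'$ extend $\Lambda$, and let $\calA,\calB$ be disjoint sets of legs of $\Lambda$ that sit outside $\Lambda'$. Put $t=\|\Gamma_{\calA\calB}\|$ and $t'=\|\Gamma'_{\calA\calB}\|$. Then $\E\,t\le\E\,t'$ and
\begin{equation}
\E\min(1,t)\le8\big[\E\min(1,t')\big]^{3/4}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:mart} and convexity. For the second, condition on the angles and on an outcome $m$ with $t>0$. Set
\begin{equation}
O=\frac1t\sum_{a\in\calA,\,b\in\calB}\Gamma_{ab}\,\ri\xi_a\xi_b,\qquad Y=\av O_{m'} .
\end{equation}
Then $\E Y=t$ and $|Y|\le t'$. Jensen's inequality, Lemma~\ref{lem:mart}, and Appendix~\ref{app:wick} give
\begin{equation}
\E(Y-t)^4\le\av{(O-t)^4}_m\le6^4 .
\end{equation}
Let $\delta$ be the conditional mean of $\min(1,t')$. Split $\E Y$ according to whether $|Y|\le1$, and apply H\"older's inequality on the other event, whose probability is at most $\delta$. This gives
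\begin{equation}
t\le\delta+(t+6)\delta^{3/4}\le(t+7)\delta^{3/4}.
\end{equation}
Hence $\min(1,t)\le8t/(t+7)\le8\delta^{3/4}$. Average and use concavity.
\end{proof}

The second inequality says that two annuli attenuate a signal multiplicatively. It is analogous to the concurrence bound for entanglement swapping~\cite{gour}.

\begin{lemma}\label{lem:screen}
Let $\Lambda_1,\Lambda_2$ be annuli of type $(q,R)$ whose outer boxes are more than $\rho$ apart and whose holes avoid $\Lambda$. Suppose that $\Lambda'=\Lambda\cup\Lambda_1\cup\Lambda_2$ extends both $\Lambda$ and $\Lambda_1\cup\Lambda_2$. If $\calA,\calB$ are sets of legs of $\Lambda$ in the two holes, then
\begin{align}
\E\|\Gamma_{\calA\calB}\|&\le2h(q,R)^2,\label{eq:hpair}\\
\E\min(1,\|\Gamma_{\calA\calB}\|)&\le14\,g(q,R)^{3/2}.\label{eq:gpair}
\end{align}
\end{lemma}

\begin{proof}
Let $\calA_i$ be the set of all legs of $\Lambda_i$ in its hole, so that $\calA\subseteq\calA_1$ and $\calB\subseteq\calA_2$. Put $t'=\|\Gamma'_{\calA_1\calA_2}\|$. Condition on the angles and on the outcomes in $\Lambda_1\cup\Lambda_2$, and let $\tau_i=\tau(\calA_i)$ at this stage.

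Each $|\calA_i|$ is even, because equally many links enter and leave a hole. Bring $\Gamma_{\calA_1\calA_1}$ to normal form. This gives complex fermions $c_j$ with $\av{1-2c_j^\dagger c_j}=\lambda_j\in[0,1]$. Their number operator $N_1$ satisfies
\begin{equation}
4\av{N_1}=2\sum_j(1-\lambda_j)\le2\sum_j(1-\lambda_j^2)=\tau_1^2 .
\end{equation}
Define $d_k$ and $N_2$ in the same way for $\calA_2$. By locality, $\av{N_1N_2}=\av{N_1}\av{N_2}$.

In the state after measuring $\Lambda'$, the Cauchy--Schwarz inequality gives
\begin{equation}
\begin{aligned}
t'^2&=8\sum_{j,k}\big(|\av{c_jd_k}'|^2+|\av{c_j^\dagger d_k}'|^2\big)\\
&\le8\av{N_1N_2}'+8\av{N_1}'\av{N_2}' .
\end{aligned}
\end{equation}
Take square roots term by term and average over the new outcomes. By Lemma~\ref{lem:mart} and Cauchy--Schwarz, each of the two terms has mean at most $(8\av{N_1}\av{N_2})^{1/2}$. The conditional mean of $t'$ is therefore at most $2\tau_1\tau_2$.

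By Eq.~\eqref{eq:super}, it is also at most $\min(\tau_1,\tau_2)$. So the conditional mean of $\min(1,t')$ is at most $2\min(1,\tau_1)\min(1,\tau_2)$. The variables $\tau_1,\tau_2$ are independent. Lemma~\ref{lem:mono} now gives both claims, since $8\cdot2^{3/4}<14$.
\end{proof}

In our applications the extension hypotheses hold for a simple reason. Every component of $\Lambda^c$ contains one of the two holes, and the exterior of the two outer boxes is connected and is not exhausted by $\Lambda$.

\subsection{Exponential localization}

\begin{lemma}\label{lem:decay}
In a localized model, $h(0,R)\le Ce^{-cR}$ for all $R\ge\rho$.
\end{lemma}

\begin{proof}
We may take the torus arbitrarily large. Consider an annulus of type $(3\ell,12\ell)$ with $\ell\ge\rho$. Its hole is the union of 9 boxes of radius $\ell$. Its outer legs are covered by 56 such boxes lying in its exterior. Surround each box by an annulus of type $(\ell,4\ell)$. The outer boxes of an inner annulus and an exterior one are more than $\rho$ apart.

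The function $\min(1,\|\cdot\|)$ is subadditive. Applying Eq.~\eqref{eq:gpair} to each of the $9\cdot56$ pairs gives
\begin{equation}
g(3\ell)\le7056\,g(\ell)^{3/2}.
\end{equation}
Thus $y=7056^2g$ satisfies $y(3\ell)\le y(\ell)^{3/2}$. Equation~\eqref{eq:criterion} gives $y(\ell)<1/2$, so $g(\ell_k)\le2^{-(3/2)^k}$ for $\ell_k=3^k\ell$.

Apply Eq.~\eqref{eq:super} to the outer legs while shrinking the hole to one cell. There are at most $C\ell_k$ such legs, so
\begin{equation}
h(0,4\ell_k)^2\le C\ell_k\,g(\ell_k).
\end{equation}
In particular, $Rh(0,R)\to0$ along $R=4\ell_k$.

Next, apply Eq.~\eqref{eq:hpair} with single cells as holes. This gives
\begin{equation}
h(0,2R+\rho)\le C_1R\,h(0,R)^2,
\end{equation}
where $C_1\ge1$ depends only on $\rho$. Choose $R_0\ge\rho$ with $3C_1R_0h(0,R_0)\le1/2$, and set $R_{k+1}=2R_k+\rho\le3R_k$. The numbers $y_k=3C_1R_kh(0,R_k)$ satisfy $y_{k+1}\le y_k^2$. This proves exponential decay along the sequence $R_k$.

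For the remaining radii, Eq.~\eqref{eq:super} shows that $\E\tau^2$ is non-increasing in $R$. Since $\tau$ is bounded when the hole is one cell, the claim follows.
\end{proof}

Let $\Lambda$ be a union of cells in the band, with connected complement. Equation~\eqref{eq:hpair}, with $q=0$ and $R=\lfloor L/500\rfloor$, now gives
\begin{equation}\label{eq:far}
\E|\sfS_{ab}|\le Ce^{-cL}
\end{equation}
whenever the legs $a,b$ sit at distance at least $L/200$.

\subsection{Failure without localization}

We prove Theorem~\ref{thm:main}(c). Let $\epsilon=1-\min_i\Fb_i$. By Lemma~\ref{lem:formula}, a band in either direction has $\E(1-|\det\sfr|)\le2\epsilon$.

Let $s_j$ be the singular values of $\sfr$. The amplitude across the band satisfies $\tau^2=2\sum_j(1-s_j^2)$, so $|\det\sfr|\le e^{-\tau^2/4}$. Since $1-e^{-x/4}\ge\min(1,x)/5$ for $x\ge0$,
\begin{equation}\label{eq:bandsmall}
\E\min(1,\tau)\le(10\epsilon)^{1/2}.
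\end{equation}

Let $\Lambda$ be the annulus of type $(\ell,4\ell)$ about the origin, with $\ell=\lceil L/12\rceil$. Let $\calA$ be its inner legs, and let $\calB$ be its outer legs with $z_2>4\ell$. Add the band $\ell<z_2\le\ell+T$ to obtain an extension $\Lambda'$.

We can also build $\Lambda'$ starting from this band. First add the part of $\Lambda$ below it, which leaves the upper legs unchanged. Then add the part above it, which leaves the lower legs unchanged. Both steps are extensions. Applying Eq.~\eqref{eq:super} twice shows that Eq.~\eqref{eq:bandsmall} also holds for the amplitude between the lower and upper legs of $\Lambda'$.

That amplitude bounds $\|\Gamma'_{\calA\calB}\|$. Apply Lemma~\ref{lem:mono}, and sum over the four sides of the annulus. We obtain
\begin{equation}
g(\ell)\le32\,(10\epsilon)^{3/8}.
\end{equation}
A non-localized model has $g(\ell)\ge10^{-8}$, and hence $\epsilon\ge c_0:=10^{-27}$. \hfill$\square$

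\section{The Hall number}\label{sec:hall}

Throughout this section the model is localized and $\Lambda$ is the band. We write $U\approx U'$ if $|U-U'|\le Ce^{-cL}$ outside an event of probability at most $Ce^{-cL}$. Polynomially many such estimates may be combined. All constants are uniform over the models that satisfy Eq.~\eqref{eq:criterion} at a given $\ell$.

\subsection{Locality of reflection}

Let $x(a)\in\bbZ/L\bbZ$ be the first cell coordinate of the vertex of leg $a$. Obtain $\hat\sfr$ from $\sfr$ by setting to zero the entries for which $x(a)$ and $x(b)$ are more than $L/100$ apart. Equation~\eqref{eq:far} and the orthogonality of $\sfS$ imply
\begin{equation}\label{eq:trunc}
\|\hat\sfr-\sfr\|\approx0,\qquad\eta:=\|\hat\sfr^T\hat\sfr-1\|\approx0 .
\end{equation}

Let $W_y$ be the window of band cells whose first coordinate is within $L/8$ of $y$. For lower legs $a,b$ with $x(a),x(b)$ within $L/10$ of $y$, we claim that
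\begin{equation}\label{eq:window}
\sfr_{ab}\approx\sfS^{W_y}_{ab}.
\end{equation}
Indeed, let $\calA$ consist of the outgoing legs common to $W_y$ and $\Lambda$. Lemma~\ref{lem:mart} gives
\begin{equation}
\E\sum_{a\in\calA}\big(\sfS_{ab}-\sfS^{W_y}_{ab}\big)^2
\le1-\E\sum_{a\in\calA}\big(\sfS^{W_y}_{ab}\big)^2 .
\end{equation}
The right side is the mean transmission probability from $b$ to the other outgoing legs of $W_y$. These sit in $\Lambda\setminus W_y$, far from $b$, so Eq.~\eqref{eq:far} proves the claim.

\subsection{Quantization}

For nearby legs, let $w_y(a,b)$ count the crossings of $y-\frac12$ by the short arc from $x(b)$ to $x(a)$. A leftward crossing counts as $+1$ and a rightward one as $-1$. The current along the lower boundary is
\begin{equation}
j_y=\sum_{a,b}w_y(a,b)\,\hat\sfr_{ab}^2 .
\end{equation}
We also introduce the twisted matrix
\begin{equation}
(\sfr_\phi)_{ab}=e^{\ri\phi w_0(a,b)}\,\hat\sfr_{ab}.
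\end{equation}

\begin{lemma}\label{lem:hall}
There is an integer $\nu$, independent of $L$ and locally constant in the error model, such that
\begin{equation}\label{eq:hall}
j_0\approx\nu,\qquad\det\sfr_\pi\approx(-1)^\nu\det\sfr .
\end{equation}
\end{lemma}

\begin{proof}
Crossing numbers add along short arcs. Hence the entries of $\sfr_\phi^\dagger\sfr_\phi-1$ differ from those of $\hat\sfr^T\hat\sfr-1$ only by phases. For $\eta\le1/2$ it follows that
\begin{equation}
\begin{aligned}
\partial_\phi\ln\det\sfr_\phi
&=\tr\big[(\sfr_\phi^\dagger\sfr_\phi)^{-1}\sfr_\phi^\dagger\,\partial_\phi\sfr_\phi\big]\\
&=\ri j_0+O(L\eta).
\end{aligned}
\end{equation}
Since $\sfr_{2\pi}=\sfr_0$, the current $j_0$ is within $O(L\eta)$ of an integer. Integrating only to $\pi$ gives $\det\sfr_\pi\approx e^{\ri\pi j_0}\det\sfr$.

We next show that the integer is deterministic. Let $y=\lfloor L/2\rfloor$, and let $\chi(a)$ indicate whether $0\le x(a)<y$. Then $w_0(a,b)-w_y(a,b)=\chi(b)-\chi(a)$. Rows and columns of $\hat\sfr$ have norm $\approx1$, and each vertex has equally many incoming and outgoing legs. Therefore $j_0\approx j_y$.

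By Eq.~\eqref{eq:window}, these two currents are approximated by functions of the angles and outcomes in $W_0$ and in $W_y$. These functions are independent, by locality and Lemma~\ref{lem:mart}. Round them to integers. If two independent integers agree with probability $1-\delta$, each takes a single value with probability at least $1-\delta$. Hence $j_0\approx\nu_L$ for a deterministic integer $\nu_L$.

The window $W_0$ for size $L$ can also be used for size $L+1$, where it has the same law. By Eq.~\eqref{eq:far}, the change of truncation is negligible. Thus $\nu_L=\nu_{L+1}$ for large $L$, and we call this value $\nu$.

Finally, $|\E j_0-\nu|<1/4$ at one sufficiently large $L$, uniformly in a neighborhood of the model. Continuity of $\E j_0$ makes $\nu$ locally constant.
\end{proof}

\subsection{Parity rule}

Call a configuration of angles and outcomes \emph{good} if $\mu(m)>0$ and Eqs.~\eqref{eq:trunc} and \eqref{eq:window}, together with $j_0\approx\nu$, hold with exponentially small errors. The remaining configurations have exponentially small probability. A good configuration also satisfies $|\det\sfr|\approx1$ and the second relation in Eq.~\eqref{eq:hall}. By Eq.~\eqref{eq:gauge}, goodness is invariant under flips along plaquette boundaries.

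\begin{lemma}\label{lem:parity}
If $m$ and $\tilde m$ are both good, then, up to an exponentially small error,
\begin{equation}
\det\sfr(\tilde m)=-(-1)^\nu\det\sfr(m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta'$ be $\zeta$ translated by $\lfloor L/2\rfloor$ in direction 1. Then $\zeta+\zeta'=\partial P$ modulo two, where $P$ is the set of plaquettes between the cycles. We choose $P$ so that $p(a)=\chi(a)$ except within bounded distance of the two cycles.

Consider an entry retained in $\hat\sfr$. If $x(b)$ is at least $L/5$ from $0$, its window misses $\zeta$. Equation~\eqref{eq:window} then gives $\sfr_{ab}(\tilde m)\approx\sfr_{ab}(m)$. Otherwise its window misses $\zeta'$. Flipping $\tilde m$ on $\partial P$ produces a good record that agrees with $m$ in that window, so
\begin{equation}
\sfr_{ab}(\tilde m)\approx(-1)^{p(a)+p(b)}\sfr_{ab}(m).
\end{equation}
Set $\kappa_a=(-1)^{p(a)+\chi(a)}$ for lower legs within $L/4$ of $x=0$, and $\kappa_a=1$ for the other lower legs. The two cases combine into
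\begin{equation}
\sfr_{ab}(\tilde m)\approx\kappa_a\kappa_b\,(\sfr_\pi(m))_{ab}.
\end{equation}
These matrices are exponentially close to orthogonal ones and have dimension $O(L)$, so we may take determinants. By Lemma~\ref{lem:hall}, it remains to show that $\prod_a\kappa_a=-1$, with the product over all lower legs.

The factors involving $\chi$ cancel at each vertex. Around a vertex, each maximal run of band edges begins and ends with a leg, and $p$ changes exactly at the edges of $\partial P$. The exponent of $-1$ in the product is therefore the total degree, in $\zeta\cap\Lambda$, of the vertices with lower legs.

Vertices without legs have even degree in $\zeta\cap\Lambda$. We may thus sum the degrees over the whole set $V$ of Lemma~\ref{lem:formula}. Modulo two, the sum counts the edges of $\zeta$ in the support of $\Xb_1$. That number is odd.
\end{proof}

We now finish the proof of Theorem~\ref{thm:main}. Suppose that $\nu$ is even. When $m$ and $\tilde m$ are both good, Lemma~\ref{lem:parity} gives
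\begin{equation}
|\Delta(m)-\Delta(\tilde m)|\ge(1-Ce^{-cL})[\mu(m)+\mu(\tilde m)] .
\end{equation}
Otherwise the same bound holds after subtracting twice the weight of each record that is not good. Lemma~\ref{lem:formula} then shows that the band reveals $\Xb_1$ with exponentially small error. If $\nu$ is odd, the same argument shows that it reveals $\Zb_1$. Exchanging coordinates, the other band reveals either $\Xb_2$ or $\Zb_2$.

The two directions must agree. Measuring all qubits defines effects $E_m$ on the code space. Let $\sigma_m=E_m/\tr E_m$, with $m$ drawn with probability $\frac14\tr E_m$. The optimal probability of inferring a logical Pauli operator $O$ is $\frac12(1+\E|\tr\sigma_mO|)$. For anticommuting $O$ and $O'$,
\begin{equation}\label{eq:uncertainty}
(\tr\sigma_mO)^2+(\tr\sigma_mO')^2\le1 .
\end{equation}
The record therefore cannot reveal both $\Xb_1$ and $\Zb_2$, or both $\Zb_1$ and $\Xb_2$.

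For even $\nu$, the two bands reveal $\Xb_1$ and $\Xb_2$, and a union bound proves (a).

For odd $\nu$, they reveal $\Zb_1$ and $\Zb_2$. Then $\sigma_m$ is, on average, exponentially close in trace distance to a logical $Z$ basis state. Such a state has overlap probability $1/4$ with every logical $X$ basis state, which bounds $\calF$. Equation~\eqref{eq:uncertainty} bounds $\Fb_i$. Finally, in a logical $Z$ basis state, all records with the same syndrome are equally likely. The syndrome alone therefore reveals $\Zb_1$ and $\Zb_2$. This proves (b). \hfill$\square$

\section{Phase diagrams}\label{sec:examples}

If all angles are $0$ or $\pi/4$ and the strands have bounded length, then $g(\ell)=0$ for large $\ell$. The model is localized. Its Hall number is the total leftward displacement, per cell of the lower boundary, of the strands cut by that boundary. At $\theta=0$ every strand stays at one vertex, so $\nu=0$ on every lattice.

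\subsection{Dice and Lieb lattices}

At $\theta=\pi/4$, a strand changes endpoint at every edge. It moves to the next edge clockwise at a black vertex, and to the next edge counterclockwise at a white vertex.

On the dice lattice, a strand passing through a triangle goes from one corner to the next in counterclockwise order. Let $o$ be the third corner. The clockwise turn that follows leads into the next triangle around $o$. Every strand is therefore a counterclockwise loop of twelve edges, through the six black neighbors of some black vertex $o$.

The band contains the edges at black vertices in rows $1$ to $T$. Its lower boundary cuts exactly the loops centered in rows $0$ and $1$. A loop centered in row $0$ enters at the white vertex in direction $30^\circ$ from $o$ and leaves at the one in direction $150^\circ$. For row $1$, the directions are $-30^\circ$ and $210^\circ$. In both cases the exit is the entrance translated one cell to the left. Hence $\nu=2$.

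On the Lieb lattice, every strand at $\pi/4$ circles one plaquette counterclockwise. The lower boundary cuts one loop per cell, with displacement one cell to the left. Hence $\nu=1$.

On both lattices, $0$ and $\pi/4$ are localized and have different Hall numbers. The localized set is open and $\nu$ is locally constant, so this set cannot contain the whole interval. This proves Theorem~\ref{thm:dice}. \hfill$\square$

Decodability of the dice code exactly at $\pi/4$ can be checked without fermions. The error on the three edges of a white vertex is $M(1-\ri Z_1Z_2Z_3)/\sqrt2$, where $M=-1$ if the three $Z$ values agree and $M=1$ otherwise. On the code space, the products $Z_iZ_j$ define signs on the bonds of the triangular lattice. The number of triangles with $M=1$ equals the number of negative bonds. This number is even, because the upward triangles partition the bonds. The total number of triangles is also even, so the factors $M$ multiply to one. Applying $Z_1Z_2Z_3$ at each violated white vertex then corrects the error exactly.

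\subsection{Square lattice}

We first prove Theorem~\ref{thm:square}(a). Join two legs $a,b$ of the band by a path of links through distinct band qubits. Up to a phase, the product of the link operators along it is $\xi_a\xi_b$ times a Pauli string $W$. This string acts as $X$ where consecutive links share a vertex, as $Z$ where they share a plaquette, and as $Y$ otherwise. Equation~\eqref{eq:physical} gives
\begin{equation}
\mu(m)|\sfS_{ab}(m)|=|\av{\psi|\Pi(m)W|\psi}| .
\end{equation}
Together with Eq.~\eqref{eq:twomoments}, this expresses the joint law of the $|\sfS_{ab}|$ in terms of qubits alone. The law is unchanged if $\psi$ is replaced by $\Zb_2\psi$, which only relabels $m$ as $\tilde m$.

The mirror image of $\psi$ has $\av{\Xb_1}=\av{\Zb_1}=0$ and $\Xb_1\Zb_1=\pm1$. On the band it therefore agrees with $\psi$ or with $\Zb_2\psi$. The mirror preserves the band and the error model. It also preserves the orientation of links, because it reverses both the colors and the sense of rotation. It reverses $w_0$. Hence $\E j_0=0$, and $\nu=0$.

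For part (b), call a black vertex $(x,y)$ with $y\in n\bbZ$ noiseless. Strands travel along diagonals and turn only at edges of noiseless vertices. To each such vertex we associate two loops. One has four links and circles the vertex. The other is a counterclockwise diamond with corners at the edge midpoints
\begin{equation}
\begin{gathered}
(x+\tfrac12,\,y),\qquad(x+2n-\tfrac12,\,y),\\
(x+n,\,y\pm(n-\tfrac12)).
\end{gathered}
\end{equation}
Together they contain $8n$ links. One vertex in $2n$ is noiseless, so these loops exhaust the links, and the model is localized.

The lowest row of vertices in the band has $y\in n\bbZ$. The lower boundary cuts only the loops associated with noiseless vertices in this row, of which there is one per cell. The small loop has no displacement. The diamond enters at the vertex $(x+2n-1,y)$ and leaves at $(x+1,y)$, which is $n-1$ cells to the left. Hence $\nu=n-1$. \hfill$\square$

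\section{Discussion}\label{sec:discussion}

For known $Z$ rotations on a periodic bipartite lattice, the two band fidelities tend to one exactly when the network is localized with even Hall number. In that case the failure probability is exponentially small. Decodability detects only the parity of $\nu$, but the full integer constrains the phase diagram. Any continuous path between decodable models with different Hall numbers contains a model at which band decoding fails.

For uniform rotations on the square lattice, Theorems~\ref{thm:main} and~\ref{thm:square}(a) leave two possibilities at each angle. Either decoding succeeds exponentially well, or $g(\ell)$ stays above an absolute constant at every scale. To establish decodability at a given angle, it is enough to verify Eq.~\eqref{eq:criterion} on one finite annulus. The sigma model~\cite{ybv,dai} suggests that the required size grows extremely fast as $\theta\to\pi/4$.

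\subsection{Outlook}

The main open problem is to exclude the second possibility for all $\theta<\pi/4$. If each angle is independently $0$ or $\pi/4$, the strands are the trajectories of the classical Manhattan model~\cite{manhattan}. An argument for all identically distributed angles would therefore also have to prove localization in that model.

On the dice lattice, we have not shown that $\theta_-<\theta_+$. It is natural to expect an intermediate phase with $\nu=1$, where Theorem~\ref{thm:main}(b) would give $\calF\to1/4$. Existing free-fermion simulations~\cite{bravyi,vennberi} could test this.

\appendix

\section{Choice of link signs}\label{app:signs}

By Eq.~\eqref{eq:pauli}, the stabilizer of a vertex or plaquette $f$ is represented by $\varepsilon_f\prod_{a\in f}u_a$. The signs $\varepsilon_f$ are periodic and independent of $L$ for large $L$. We need eigenvalues satisfying
\begin{equation}\label{eq:signs}
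\prod_{a\in f}u_a=\varepsilon_f\quad\text{for all }f .
\end{equation}
Every link occurs in exactly two equations, and the incidence graph of vertices and plaquettes is connected. The system is therefore solvable exactly when $\prod_f\varepsilon_f=1$.

Expand any code state in the joint eigenbasis of the $u_a$. Each basis state that occurs solves Eq.~\eqref{eq:signs} and has total parity $\prod_eD_e=1$. Taking $L$ odd, we conclude that the product of the $\varepsilon_f$ over one period is one. Thus Eq.~\eqref{eq:signs} has a periodic solution, which we fix.

On any torus, two solutions differ on an even number of links at each vertex. They have the same total parity, so $\prod_eD_e\ket u=\ket u$. Every other non-empty product of the $D_e$ anticommutes with some $u_a$ and has zero expectation. This shows that Eq.~\eqref{eq:psi} is normalized. It is a code state because the stabilizers commute with all $D_e$.

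Finally, take a simple cycle of $G$ winding in direction $i$. Multiply the $u_a$ over the links at its vertices that lie on its left. The product commutes with every $D_e$, so $\psi$ is an eigenvector. By Eq.~\eqref{eq:pauli}, it acts, up to a phase, as $Z$ on the cycle and as $X$ on the edges leaving it to the left. It is therefore proportional to $\Xb_i\Zb_i$ on the code space.

\section{A fourth-moment bound}\label{app:wick}

Let $O=\sum_{a\in\calA,b\in\calB}v_{ab}\,\ri\xi_a\xi_b$, where $\calA,\calB$ are disjoint and $v$ is real with $\|v\|=1$. In a Gaussian state, Wick's theorem expresses $\av{(O-\av O)^4}$ as a sum over pairings of eight Majorana operators. Centering removes every pairing that joins the two operators of one factor $O$, which leaves 60 pairings.

Each of these is, up to a phase, a product of traces. A trace contains $k\ge2$ copies of $v$ or $v^T$, alternating with blocks of the matrix $\av{\xi_a\xi_b}=\delta_{ab}-\ri\Gamma_{ab}$ or its transpose. These blocks have operator norm at most two, so the trace has modulus at most $2^k$. Hence
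\begin{equation}
\av{(O-\av O)^4}\le60\cdot2^4<6^4 .
\end{equation}

\begin{thebibliography}{99}

\bibitem{dennis} E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, ``Topological quantum memory,'' J. Math. Phys. \textbf{43}, 4452 (2002).

\bibitem{bravyi} S. Bravyi, M. Englbrecht, R. K\"onig, and N. Peard, ``Correcting coherent errors with surface codes,'' npj Quantum Inf. \textbf{4}, 55 (2018).

\bibitem{vennberi} F. Venn and B. B\'eri, ``Error-correction and noise-decoherence thresholds for coherent errors in planar-graph surface codes,'' arXiv:2006.13055.

\bibitem{vbb} F. Venn, J. Behrends, and B. B\'eri, ``Coherent-error threshold for surface codes from Majorana delocalization,'' Phys. Rev. Lett. \textbf{131}, 060603 (2023).

\bibitem{ybv} S. W. Yan, Y. Bao, and S. Vijay, ``Non-linear sigma model for the surface code with coherent errors,'' arXiv:2603.25665.

\bibitem{ylj} Z. Yang, A. W. W. Ludwig, and C.-M. Jian, ``Decoding coherent errors in toric codes on honeycomb and square lattices: duality to Majorana monitored dynamics and symmetry classes,'' arXiv:2604.08650.

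\bibitem{dai} X.-D. Dai, Z.-Q. Wan, X. Dai, and G.-Y. Zhu, ``Surface codes with coherent errors: optimal decoding and finite-size crossovers,'' arXiv:2611.13098.

\bibitem{negari} A.-R. Negari, S. Sahu, J. Behrends, B. B\'eri, and T. H. Hsieh, ``Long-range entangled criticality from coherent errors,'' arXiv:2611.03811.

\bibitem{ybv2} S. W. Yan, Y. Bao, and S. Vijay, ``Algebraic strong-to-weak symmetry breaking and partial decodability in the surface code,'' arXiv:2610.40567.

\bibitem{tk} S. Tamiya and M. Koashi, ``Proof of a positive coherent-error threshold for topological quantum codes,'' arXiv:2609.20708.

\bibitem{asfh} M. Aizenman, J. H. Schenker, R. M. Friedrich, and D. Hundertmark, ``Finite-volume fractional-moment criteria for Anderson localization,'' Commun. Math. Phys. \textbf{224}, 219 (2001).

\bibitem{comm} ``Percolation and the communication cost of recovering a monitored surface-code qubit,'' arXiv:2612.45418.

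\bibitem{kitaev} A. Kitaev, ``Anyons in an exactly solved model and beyond,'' Ann. Phys. \textbf{321}, 2 (2006).

\bibitem{fulga} I. C. Fulga, F. Hassler, and A. R. Akhmerov, ``Scattering theory of topological insulators and superconductors,'' Phys. Rev. B \textbf{85}, 165409 (2012).

\bibitem{gks} F. Germinet, A. Klein, and J. H. Schenker, ``Dynamical delocalization in random Landau Hamiltonians,'' Ann. Math. \textbf{166}, 215 (2007).

\bibitem{flo} S. Bravyi, ``Lagrangian representation for fermionic linear optics,'' Quantum Inf. Comput. \textbf{5}, 216 (2005).

\bibitem{fhh} L. Fidkowski, J. Haah, and M. B. Hastings, ``How dynamical quantum memories forget,'' Quantum \textbf{5}, 382 (2021).

\bibitem{gour} G. Gour and B. C. Sanders, ``Remote preparation and distribution of bipartite entangled states,'' Phys. Rev. Lett. \textbf{93}, 260501 (2004).

\bibitem{manhattan} E. J. Beamond, A. L. Owczarek, and J. Cardy, ``Quantum and classical localization and the Manhattan lattice,'' J. Phys. A \textbf{36}, 10251 (2003).

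\end{thebibliography}

\end{document}
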